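# Identifiable, Not Interoperable: The Worst-Case Limits of Cross-Play in Referential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan and Bera (2026) give conditions under which optimal rate-limited protocols are unique up to relabeling, yet find that independently trained agents cannot read each other. We ask how much of this failure a better learner could remove. We study referential games in which $N$ objects are sorted into $K$ unknown concepts. In each game the optimal $K$-symbol protocol is unique up to relabeling, and self-play can learn it.

Suppose $K$ is a prime power and the channel has $L\le (N-1)/(K-1)$ symbols. Then every learner that stops almost surely has a game on which two independent runs, paired in cross-play, score exactly what silence scores. For four concepts and two bits, thirteen objects suffice. For prime-power $K$ and any $L\ge K$ dividing $N$, the best worst-case cross-play is exactly $\max\{1/K,L/N\}$, and an untrained sender is optimal. With $C$ public contexts, a fixed prime power $K$ and a fixed $L\ge K$, an oracle needs $\Theta(\min\{C,\log N\})$ bits of alignment to guarantee any fixed score between silence and perfection.

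The silence bound fails for every $K$ that is not a prime power. For any $K$, a sufficiently large fixed alphabet and all large $N$, the best worst-case cross-play is $\sigma(K)/K$, where $\sigma(K)$ is the least digit sum of $K$ in a prime base. Thus for large $N$, six concepts over two bits reach $1/3$, while four concepts over any fixed number of bits reach only $1/4$.

## 1 Introduction

A protocol learned by one team is useful to another only if both give its symbols the same meanings. Theorem T3 of Chauhan and Bera (2026) gives conditions under which all optimal protocols of a rate-limited Dec-POMDP differ only by a permutation of symbols in each context. They present this as a route to zero-shot interoperation. Their trained agents, however, score $0.980$ in self-play and $0.144$ in cross-play, and relabeling recovers little. They name learners other than PPO as their main open item.

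The remaining ambiguity looks small. A two-bit protocol has only 24 relabelings, and one might expect a well-designed learner to pick the same one every time. We show that no learner can do this on all games, and we compute what the failure costs.

**Where the obstruction comes from.** Averaged over runs, a learner's output depends continuously on the game, because it sees finitely many samples. One can also deform a game continuously until it returns to itself with its concepts permuted. A fixed naming of the concepts cannot survive the deformation. In enough dimensions, there is a game at which the learner's symbol is independent of the concept.

**Contributions:**

1. **The rate that cross-play requires** (Section 4.1). For prime-power $K$ we find the exact alphabet size at which worst-case cross-play first beats silence, and the exact value whenever $L\ge K$ divides $N$.
2. **The alignment that cross-play requires** (Section 4.2). For a fixed prime power $K$ and fixed $L\ge K$, we determine up to a constant factor how many bits an alignment oracle must supply.
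3. **An example that escapes the bound** (Section 4.3). For every other $K$, two bits beat silence on all games, however many objects there are. We find the exact limit for bounded alphabets.

## 2 Related work

**Zero-shot coordination.** Referential games are a standard setting for emergent communication (Lazaridou et al., 2017). Hu et al. (2020) train policies to be robust to known symmetries. Treutlein et al. (2021) add a tie-breaking rule and prove it optimal in an idealized label-free setting. Kim (2026) studies intelligibility between separately trained populations experimentally. Our bounds cover every tie-breaking rule computed from samples.

**The closest theory.** Juba et al. (2011), Haramaty and Sudan (2014) and Braverman and Juba (2018) study compression when the parties hold slightly different priors. Ghazi et al. (2016) let the target function differ. Ghazi and Sudan (2017) show in that model that, without shared coins, a constant cost can grow with the input length. These works fix a discrepancy between the parties and let an adversary choose it. Here the only discrepancy is sampling noise, which the learner may make as small as it likes. We know of no earlier exact value for cross-play between arbitrary learners.

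**Topological methods.** We take from work on list replicability the idea of treating a learner as a continuous map and applying a Borsuk–Ulam-type theorem (Chase et al., 2023, 2024; Dixon et al., 2023; Blondal et al., 2026). The coincidence lemmas we use are standard in the topological Tverberg problem (Bárány et al., 1981; Özaydin, 1987; Volovikov, 1996, 2000). Partial coincidences go back to Cohen and Lusk (1976), and digit sums appear in Vassiliev's (1988) bounds for root finding. Our constructions use theorems of Leary and Nucinkis (2010) and Avvakumov et al. (2019). What is new is the reduction from cross-play and the matching bounds it yields.

## 3 Method

### 3.1 Setting and theory

A *learner* is a randomized procedure that samples episodes of an unknown game and outputs an encoder and a decoder. Its only restriction is that it stops almost surely on every game. Two *runs* use independent data and independent random bits.

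The *cross-play* $\mathrm{XP}(\theta)$ on a game $\theta$ is the expected reward of one run's encoder paired with the other run's decoder. For the games of Section 3.2, define

$$V(K,N,L)=\sup_{\text{learners}}\ \inf_{\theta}\ \mathrm{XP}(\theta).$$

We prove three theorems: Z1 on rate, Z2 on alignment, and Z3 on the number of concepts. Section 4 explains them. Appendix A states them in full, and Appendix B proves them.

### 3.2 Games: concepts without names

Fix $N\ge K\ge2$, and write $[n]=\{1,\dots,n\}$. A *game* is a tuple $\theta=(\theta_1,\dots,\theta_K)$ of distributions on $[N]$ with pairwise disjoint supports. We call the $\theta_i$ *concepts* and write $\Theta$ for the compact set of games. In an episode:

1. A concept index $I$ is drawn uniformly, and the sender sees an object $X\sim\theta_I$.
2. Independently, one exemplar $Y_j\sim\theta_j$ is drawn for each $j$. The receiver sees the unordered *lineup* $Y=\{Y_1,\dots,Y_K\}$.
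3. The sender transmits $M\in[L]$. The receiver picks a member of $Y$ and earns $1$ if it picks $Y_I$.

Silence scores $1/K$, and the *concept code* $M=I$ scores $1$. A training episode reveals $(X,Y,Y_I)$, which is enough to simulate self-play with any reinforcement learning algorithm. The index $I$ is never revealed, so reordering the concepts does not change the data.

### 3.3 Rate accounting

As in Chauhan and Bera, a channel is charged for its alphabet: $L$ symbols cost $\log_2L$ bits.

To price alignment, we use games with $C$ *contexts*. Each context $c$ has its own $\theta^c\in\Theta$. An episode's context is uniform and visible to both agents. A run outputs an encoder and a list of $B$ decoders. An oracle that knows the game and both runs then selects the best decoder for the other run's encoder, at a cost of $\log_2B$ bits. Write $V_B(K,N,L,C)$ for the best worst-case expected reward.

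Choosing the best global relabeling is a special case with $B=L!$. Choosing the best per-context relabeling, from the source's group $\hat G$, is a special case with $B=(L!)^C$.

### 3.4 Controls

Propositions A and B exclude several simpler explanations for the lower bounds.

- **The optimum is identifiable.** The conclusion of T3 holds on every game with $L=K$, and nearly optimal encoders are close to the optimal orbit.
- **Self-play needs few samples.** For fixed $K$ and accuracy, $O(N)$ episodes suffice.
- **Conventions are allowed.** Both runs use the same algorithm and the same object names. They may sort, hash or break ties by any prearranged rule.
- **Dialogue does not help.** The impossibility bounds in Z1 and Z3 persist for two-way exchanges with $L$ possible transcripts.
- **Genericity does not help.** For each learner these bounds hold, up to any positive slack, on a nonempty open set of games.

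## 4 Results

### 4.1 Cross-play by rate

Take $K=L=2$ and $N=3$, and let $\delta_x$ be the point mass at $x$. Slide probability along the path

$$(\delta_1,\delta_2)\to(\delta_3,\delta_2)\to(\delta_3,\delta_1)\to(\delta_2,\delta_1),$$

keeping the supports disjoint. The endpoints generate identical data, with the concepts exchanged. So the difference between the two concepts' probabilities of producing the first symbol changes sign along the path. Where it vanishes, the message tells an independent receiver nothing.

**Z1: The rate law.** For prime-power $K$, the same failure occurs whenever $N\ge(K-1)L+1$. The threshold is exact, since with $N=(K-1)L$ the value is at least $1/(K-1)$. If $L\ge K$ divides $N$, then

$$V(K,N,L)=\max\{1/K,\ L/N\}.$$

*Table 1: Four concepts and $N=2^n$ objects, $n\ge4$. Each column is optimized over learners.*

| bits per decision | worst-case self-play | worst-case cross-play |
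|---|---|---|
| $0$ | $1/4$ | $1/4$ |
| $2,\dots,n-2$ | $1$ | $1/4$ |
| $n-1$ | $1$ | $1/2$ |
| $n$ | $1$ | $1$ |

**Training the sender adds nothing.** The cross-play column is achieved by a sender that transmits the leading bits of the object's name, with only the receiver trained. Corollary T1.C of the source shows that state reconstruction can waste rate when the agents are designed together. For worst-case cross-play in these games, it is optimal.

### 4.2 Cross-play after alignment

**Z2: The alignment law.** Let $K$ be a prime power and $N\ge KL$. Put $\ell=\min\{C,\lfloor\log N/\log(KL)\rfloor\}$. Then

$$V_B(K,N,L,C)\le\frac1K+\sqrt{\frac{\ln B}{\ell}}.$$

The proof finds a game on which the sender's symbols are jointly independent of the concepts across blocks of up to $\ell$ contexts. The oracle then gains only from taking the best of $B$ guesses.

For fixed $K$ and $L$, the worst-case gain from a global relabeling therefore tends to zero as $C$ and $N$ grow. This holds for every learner, even though per-context relabeling can restore near-perfect play. The source separates its two relabeling groups by their orbits, and Z2 separates them by achievable reward.

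The bound has the right order. For fixed $K$ and $L\ge K$, near-perfect play needs only $O(C)$ bits of alignment, and also only $O(\log N)$ bits.

### 4.3 Six concepts are easier than four

Let $\sigma(K)$ be the minimum, over primes $p$, of the sum of the base-$p$ digits of $K$. It equals $1$ exactly when $K$ is a prime power.

**Z3: The bounded-alphabet limit.** For every sufficiently large fixed $L$ and all sufficiently large $N$,

$$V(K,N,L)=\sigma(K)/K.$$

*Table 2: Best worst-case cross-play for a large fixed alphabet and many objects.*

| $K$ | 4 | 5 | 6 | 8 | 10 | 12 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\sigma(K)$ | 1 | 1 | 2 | 1 | 2 | 2 | 3 | 1 |
| $V$ | $1/4$ | $1/5$ | $1/3$ | $1/8$ | $1/5$ | $1/6$ | $1/5$ | $1/16$ |

Two bits suffice when $\sigma(K)=2$. In particular, $V(6,N,4)=1/3$ for all $N\ge14$, whereas $V(4,N,L)=1/4$ for all $N>3L$.

When $K$ is twice an odd prime power and $L\ge K$ divides $N$, Z1 and Z3 give $V=\max\{2/K,L/N\}$. So for every $K\le11$, the value is known whenever $L\ge K$ divides $N$.

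## 5 Discussion and limitations

- **The hard game depends on the learner.** On any one fixed game, enough data reveal the supports, and sorting concepts by their smallest object succeeds. The theorems rule out a guarantee that is uniform over games.
- **The theorems do not explain the source's measurement.** Its arenas have four fixed targets, which give an engineered sender a shared naming. Our results limit what identifiability can imply in general.
- **Some values remain open.** For prime-power $K$, Z1 leaves gaps when $tL<N<tL+K$ with $1\le t\le K-2$. For $K=12$ we do not know the whole curve between the rate law and the limit.
- **The constructions need not be efficient.** We give no running-time bounds, no sample bound for Z3, and no explicit alphabet size when $\sigma(K)\ge3$.

## 6 Conclusion

Uniqueness up to relabeling cannot be strengthened to a uniform guarantee of zero-shot interoperation by changing the learner. With four concepts, two bits suffice in self-play, while beating silence in worst-case cross-play takes more than $\log_2N-2$ bits. A uniform guarantee must therefore draw on something beyond identifiability, such as a shared seed, an alignment phase, or concepts that the environment already names.

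## LLM Disclosure

A language model produced this paper, including its proofs. No experiments were run, and the proofs have not been machine-checked.

## Appendix A: Theorem statements

Throughout, $N\ge K\ge2$, and $L,C,B,t$ are positive integers.

**Z1 (rate).** Let $q$ be the largest prime power dividing $K$.

- (a) If $K=q$ and $N\ge(K-1)L+1$, every learner has a game with $\mathrm{XP}=1/K$.
- (b) If $t<q$ and $N\ge tL+K$, every learner has a game with $\mathrm{XP}\le1/(t+1)$.
- (c) If $N\le tL$, then $V\ge1/t$, even with a fixed encoder.

Consequently, if $K$ is a prime power and $L\ge K$ divides $N$, then $V=\max\{1/K,L/N\}$.

**Z2 (alignment).**

- (a) If $K$ is a prime power and $N\ge KL$, then $V_B\le1/K+\sqrt{(\ln B)/\ell}$, where $\ell=\min\{C,\lfloor\log N/\log(KL)\rfloor\}$.
- (b) If $L\ge K$, $0<\varepsilon<1$ and $B\ge\min\{(K!)^C,K^2N/\varepsilon\}$, then $V_B\ge1-\varepsilon$.

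Consequently, fix a prime power $K$, an alphabet size $L\ge K$ and a target $v\in(1/K,1)$. For $N\ge KL$, the least $\log_2B$ with $V_B\ge v$ is $\Theta(\min\{C,\log N\})$.

**Z3 (bounded alphabets).** Write $\sigma=\sigma(K)$.

- (a) If $N\ge(K-\sigma)L+\sigma$, every learner has a game with $\mathrm{XP}\le\sigma/K$.
- (b) There is an $L_K$, depending only on $K$, such that $V\ge\sigma/K$ for all $L\ge L_K$ and all $N$.
- (c) If $K$ is not a prime power, then $V(K,N,4)\ge2/K$ for all $N$.

**Proposition A (identifiability and self-play).** Let $L=K$.

- (a) If a protocol scores at least $1-\varepsilon$ with $\varepsilon<1/K$, then $\Pr(M=\pi(I))\ge1-\varepsilon$ for some permutation $\pi$. In particular, on the objects that occur, the optimal encoders are exactly the relabelings of the concept code.
- (b) For $0<\varepsilon<1$, some learner uses $\lceil(N\ln K+\ln(1/\varepsilon))/\varepsilon\rceil$ episodes and has expected self-play at least $1-3\varepsilon$ on every game.

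**Proposition B (dialogue and seeds).** Z1(a), Z1(b) and Z3(a) hold for two-way exchanges on a fixed schedule with $L$ possible transcripts. If the runs share a random seed with $B$ values, these bounds hold with $L$ replaced by $BL$. Conversely, for one-way messages with $L=K$, a shared seed with $B\ge K^2N/\varepsilon$ values gives value at least $1-\varepsilon$.

The proofs use four published results. The symmetric group $S_K$ acts on $\Theta$ by reordering concepts.

| | statement | source |
|---|---|---|
| F1 | $\Theta$, the $K$-fold deleted product of the simplex on $N$ vertices, is a finite polyhedral complex with a free $S_K$-action. It is $(N-K-1)$-connected. | Bárány et al. (1981) |
| F2 | Let $G=(\mathbb Z/p)^k$ and let $\mathcal Y$ be a finite $G$-CW complex. If $H^*(G;\mathbb F_p)\to H^*_G(\mathcal Y;\mathbb F_p)$ is injective, then $\mathcal Y$ has a fixed point. | tom Dieck (1987), III.3.14 |
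| F3 | Every finite group $G$ has a finite-dimensional contractible $G$-CW complex whose stabilizers all have prime-power order, possibly $1$. | Leary and Nucinkis (2010), Proposition 3.1, applied to a point |
| F4 | If $K$ is not a prime power, every complex with a free PL $S_K$-action maps equivariantly to $(\mathbb R^2)^K$ minus its diagonal. | Avvakumov et al. (2019), Theorem 6 |

## Appendix B: Proofs

### B.1 Learners are continuous equivariant maps

For a tuple $P=(P_1,\dots,P_K)$ of distributions on $[L]$, set

$$\Phi(P)=\sum_{m}\max_iP_i(m).$$

A *message map* is a continuous $S_K$-equivariant map from $\Theta$ to such tuples.

**Lemma 1.** For any measurable $[0,1]$-valued function $\varphi$ of a learner's output, $\theta\mapsto\mathbb E_\theta\varphi$ is continuous and invariant under reordering concepts. With contexts, it is invariant under reordering each context separately.

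*Proof.* We have $\mathbb E_\theta\varphi=\sum_w a(w)\Pr_\theta(w)$, where $w$ ranges over finite sequences of episodes. Here $a(w)\ge0$ is the expectation, over the learner's random bits, of $\varphi$ times the indicator that it stops after reading exactly $w$. It does not depend on $\theta$.

Each $\Pr_\theta(w)$ is a nonnegative polynomial on $\Theta$, invariant under reordering. So $\mathbb E_\theta\varphi$ is invariant and lower semicontinuous, and so is $\mathbb E_\theta(1-\varphi)$. The two sum to $1$ because the learner stops almost surely. Hence both are continuous. ∎

**Lemma 2.** Every learner has a message map $P$ with $\mathrm{XP}(\theta)\le\Phi(P(\theta))/K$. If all the $P_i(\theta)$ agree, then $\mathrm{XP}(\theta)=1/K$.

*Proof.* Let $e$ be the learner's encoder, and set

$$P_i(\theta)(m)=\sum_x\theta_i(x)\,\mathbb E_\theta\,e(m\mid x).$$

By Lemma 1 this is a message map. Let $Q(i\mid m)$ be the probability that the other run's decoder picks $Y_i$ on symbol $m$. That run and the exemplars are independent of $(I,M)$. Therefore

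$$\mathrm{XP}(\theta)=\frac1K\sum_{i,m}P_i(\theta)(m)\,Q(i\mid m).\tag{1}$$

Both claims follow from $\sum_iQ(i\mid m)=1$. ∎

Lemma 1 and (1) also show that $\mathrm{XP}$ is continuous. This proves the open-set claim in Section 3.4.

**Lemma 3.** For every message map $P$, we have $V\ge\min_\theta\Phi(P(\theta))/K$.

*Proof.* The law $\Lambda(\theta)$ of the lineup determines $\theta$ up to reordering. Indeed, two distinct occurring objects share a concept exactly when they never appear together, and an object's weight in its concept is its probability of appearing.

By compactness, for each $\eta>0$ there is therefore a $\kappa>0$ with the following property. If $\Lambda(\theta)$ and $\Lambda(\theta')$ are within $\kappa$ in total variation, then after reordering, each $\theta'_i$ is within $\eta$ of $\theta_i$.

Let $\hat\theta$ minimize the distance from $\Lambda(\hat\theta)$ to the empirical law of the lineups. There are finitely many possible lineups. So a sample size independent of $\theta$ puts the empirical law within $\kappa/2$ of $\Lambda(\theta)$ with probability at least $1-\eta$. On that event $\hat\theta$ is within $\eta$ of $\theta$ up to reordering, and we call the run *accurate*.

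On an object in the support of $\hat\theta_i$, the encoder draws its symbol from $P_i(\hat\theta)$. On symbol $m$, the decoder chooses $j$ maximizing $P_j(\hat\theta)(m)$ and picks a lineup member in the support of $\hat\theta_j$. In all remaining cases they act arbitrarily.

Consider two accurate runs. By equivariance we may reorder their estimates to $\theta'$ and $\theta''$, both within $\eta$ of $\theta$. Outside an event of probability $(K+1)\eta$, the object $X$ lies in the support of $\theta'_I$ and each $Y_j$ lies in the support of $\theta''_j$. The reward is thus at least

$$\frac1K\sum_mP_{j(m)}(\theta')(m)-(K+1)\eta,\qquad j(m)\in\arg\max_jP_j(\theta'')(m).$$

Since $P$ is uniformly continuous, this is at least $\Phi(P(\theta))/K-o(1)$ as $\eta\to0$, uniformly in $\theta$. ∎

If $P_i(\theta)$ is the image of $\theta_i$ under a fixed encoder, the same proof works with that encoder, taking $\theta'=\theta$.

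### B.2 Two coincidence lemmas

Both lemmas are standard, and we prove the forms we need. Cohomology has coefficients in $\mathbb F_p$.

**Lemma 4.** For $j=1,\dots,J$, let $G_j$ be an elementary abelian $p$-group, $\mathcal X_j$ a nonempty $r_j$-connected finite $G_j$-CW complex, and $W_j$ a real representation of $G_j$. Suppose that $\dim W_j-\dim W_j^{G_j}\le r_j+1$ for each $j$. Then every continuous $\prod_jG_j$-equivariant map $\prod_j\mathcal X_j\to\bigoplus_jW_j$ takes a value in $\bigoplus_jW_j^{G_j}$.

*Proof.* Project away the fixed subspaces, so that $W_j^{G_j}=0$. A map with no zero gives a nowhere-zero section of the associated bundle over the Borel construction. The mod-$p$ Euler class of that bundle would then vanish.

Each $W_j$ is a sum of nontrivial characters, real for $p=2$ and complex otherwise. Its Euler class is therefore a product of nonzero linear forms in the polynomial part of $H^*(G_j)$, and so is nonzero. Connectivity makes $H^d(G_j)\to H^d_{G_j}(\mathcal X_j)$ injective for $d\le r_j+1$, so the class stays nonzero there. The Euler class of the sum is the cross product of these classes, which is nonzero by the Künneth theorem. ∎

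**Lemma 5.** Let $G$ be an elementary abelian $p$-group and $r\ge0$. There is no continuous equivariant map from an $r$-connected $G$-CW complex $\mathcal X$ to a finite $G$-CW complex $\mathcal Y$ that has dimension at most $r$ and no fixed point.

*Proof.* Suppose there is one. Replace $\mathcal Y$ by the component containing the image, which is invariant. Compare the Serre spectral sequences of the two Borel constructions.

For $\mathcal X$, rows $1,\dots,r$ vanish, so the bottom row equals $H^*(G)$ through page $r+2$. By naturality and induction on the page, the differentials $d_2,\dots,d_{r+1}$ into the bottom row for $\mathcal Y$ vanish. Later differentials into that row start in rows above $r$, which are zero. So $H^*(G)\to H_G^*(\mathcal Y)$ is injective, contradicting F2. ∎

### B.3 Z1: the rate law

Let $P$ be the learner's message map from Lemma 2.

**Part (a).** Identify $[K]$ with $G=(\mathbb Z/p)^k$, acting on itself by translation. Dropping the last symbol from each $P_i$ gives an equivariant map $\Theta\to(\mathbb R^{L-1})^K$. The fixed subspace has codimension $(K-1)(L-1)\le N-K$. By F1 and Lemma 4, all the $P_i(\theta)$ agree at some game $\theta$. Lemma 2 gives $\mathrm{XP}(\theta)=1/K$.

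**Part (b).** Let an elementary abelian group $G$ of order $q$ act freely on $[K]$. Let $h_m(\theta)$ be the $(t+1)$-st largest of the numbers $P_i(\theta)(m)$, $i\in[K]$, counted with multiplicity. Set

$$U_{i,m}(\theta)=\max\{P_i(\theta)(m)-h_m(\theta),\,0\}.$$

The matrix $U$ is continuous and equivariant, and has at most $t$ nonzero entries in each column.

Suppose $U$ never vanishes. Dividing by the sum of its entries maps $\Theta$ to the simplicial complex $\mathcal Y$ on $[K]\times[L]$ whose faces have at most $t$ vertices in each column. This complex has dimension $tL-1\le N-K-1$. It has no fixed point, because a nonzero invariant column has at least $q>t$ nonzero entries. After barycentric subdivision, this contradicts Lemma 5.

So $U(\theta)=0$ for some $\theta$. At that game, the maximum in every column is attained at least $t+1$ times. Hence

$$\Phi(P(\theta))\le\frac1{t+1}\sum_{i,m}P_i(\theta)(m)=\frac K{t+1},$$

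and Lemma 2 applies.

**Part (c).** Split the objects into at most $L$ fixed buckets of size at most $t$, and send the bucket. Supports are disjoint, so each symbol has positive probability under at most $t$ concepts. Thus $\max_iP_i(m)\ge\frac1t\sum_iP_i(m)$, and $\Phi\ge K/t$. Apply Lemma 3 with this fixed encoder.

**The exact value.** Let $L\ge K$ divide $N$, and put $b=N/L$. If $b=1$, part (c) gives $V=1$. Otherwise take $t=\min\{b,q\}-1$. Then $tL+K\le N$, so part (b) gives $V\le1/\min\{b,q\}$. Part (c) and silence give $V\ge1/\min\{b,K\}$. These agree when $q=K$. When $K=2q$ with $q$ odd, Z3(c) closes the gap and gives the formula in Section 4.3. ∎

### B.4 Z2: the alignment law

**Part (a): finding the game.** Let $G=(\mathbb Z/p)^k$ act on $[K]$ as in Z1(a). Partition the contexts into $J=\lceil C/\ell\rceil$ nonempty blocks of size at most $\ell$.

Fix a block $A$ of size $n$, and consider the following experiment. Train one encoder $e$. Then, independently for each $c\in A$, draw a uniform $I_c$, an object $X_c\sim\theta^c_{I_c}$ and a symbol $M_c\sim e(\cdot\mid c,X_c)$. For $\mathbf i\in[K]^A$, the conditional law of $(M_c)_{c\in A}$ given $(I_c)_{c\in A}=\mathbf i$ is

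$$P^A_{\mathbf i}(\theta)(\mathbf m)=\sum_{\mathbf x\in[N]^A}\ \prod_{c\in A}\theta^c_{i_c}(x_c)\ \ \mathbb E_\theta\Big[\prod_{c\in A}e(m_c\mid c,x_c)\Big].$$

By Lemma 1, this is continuous on $\Theta^C$. It is equivariant for $G^A$, which permutes the indices $\mathbf i$ transitively. It is invariant under reordering contexts outside $A$.

Drop one value of $\mathbf m$. The fixed subspace of the resulting representation has codimension

$$(K^n-1)(L^n-1)\le(KL)^\ell-K\le N-K.$$

The space $\Theta^A$ is $(N-K-1)$-connected. Apply Lemma 4 with one factor for each block. It gives a single game at which, for every block $A$, the vector $(M_c)_{c\in A}$ is independent of $(I_c)_{c\in A}$.

**Part (a): bounding the oracle.** At this game, condition on the receiver's run. Let $Q^c_\beta(i\mid m)$ be the probability that its $\beta$-th decoder picks the exemplar of concept $i$, in context $c$, on symbol $m$. For a block $A$ of size $n$, put

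$$S_\beta=\frac1n\sum_{c\in A}Q_\beta^c(I_c\mid M_c).$$

The reward of $e$ with decoder $\beta$ on this block is $\mathbb E[S_\beta\mid e]$. By Jensen's inequality, the expected reward of the best decoder on the block is at most $\mathbb E\max_\beta S_\beta$.

Given the symbols, and without conditioning on $e$, the $I_c$ are independent and uniform. Each $S_\beta$ is then an average of $n$ independent $[0,1]$-valued variables of mean $1/K$. Hoeffding's lemma gives, for $\lambda>0$,

$$\mathbb E\max_\beta\,(S_\beta-1/K)\le\frac1\lambda\ln\sum_\beta\mathbb E\,e^{\lambda(S_\beta-1/K)}\le\frac{\ln B}\lambda+\frac\lambda{8n}.$$

The infimum over $\lambda$ is $\sqrt{(\ln B)/(2n)}$.

Letting the oracle choose separately on each block can only help it. If the block sizes are $n_1,\dots,n_J$, its gain over $1/K$ is therefore at most

$$\sum_j\frac{n_j}C\sqrt{\frac{\ln B}{2n_j}}\le\sqrt{\frac{J\ln B}{2C}}\le\sqrt{\frac{\ln B}{\ell}}.$$

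The first step is Cauchy–Schwarz, and the second uses $J\le2C/\ell$.

**Part (b).** Each run estimates every $\theta^c$ as in Lemma 3. Its encoder sends the position of the estimated concept in some ordering. If two accurate runs order a context's concepts in the same way, they score at least $1-(K+1)\eta$ there. Listing the decoders for all $(K!)^C$ orderings thus gives value $1$ as $\eta\to0$.

Now let $B\ge K^2N/\varepsilon$. For $\beta\in[B]$ and a distribution $\mu$ on $[N]$, set

$$f_\beta(\mu)=\sum_x\mu(x)\,\beta^{x-1}.$$

For $i\ne j$, the difference $f_\beta(\theta_i)-f_\beta(\theta_j)$ is a nonzero polynomial in $\beta$ of degree less than $N$. So at most $\binom K2N\le\varepsilon B$ values of $\beta$ produce a tie.

Consider the $B$ gaps $\min_{i\ne j}|f_\beta(\theta_i)-f_\beta(\theta_j)|$. The $\lceil(1-\varepsilon)B\rceil$-th largest is a positive continuous function on $\Theta$, so it is bounded below by some $\gamma>0$.

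The sender draws $\beta$ uniformly and orders its estimated concepts by $f_\beta$ in every context. The receiver lists the corresponding decoder for each $\beta$. For small enough $\eta$, accurate runs using the same $\beta$ agree in every context where that gap is at least $\gamma$. The oracle does at least as well as matching $\beta$. Letting $\eta\to0$ gives $V_B\ge1-\varepsilon$.

For the final claim of Z2, part (a) forces $\ln B\ge(v-1/K)^2\ell$. Part (b) with $\varepsilon=1-v$ gives the matching order. ∎

### B.5 Z3: the bounded-alphabet limit

**Part (a).** Choose a prime $p$ attaining $\sigma$. Partition $[K]$ into $\sigma$ blocks whose sizes are powers of $p$. Let $G$ be a product of elementary abelian $p$-groups, each acting regularly on one block.

In $(\mathbb R^{L-1})^K$, the fixed subspace has codimension $(K-\sigma)(L-1)\le N-K$. Lemma 4 gives a game at which $P_i$ depends only on the block of $i$. There are at most $\sigma$ distinct distributions there, so $\Phi\le\sigma$. Apply Lemma 2.

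**Part (b).** Apply F3 to $S_K$, obtaining a contractible complex $E$ of dimension $D$. The complex does not depend on $N$. Since $\Theta$ is a free complex and $E$ is contractible, extension over one orbit of cells at a time gives an equivariant map $\Theta\to E$.

We now build a continuous equivariant map $F$ from $E$ to $K$-tuples of distributions on $L_K=\sigma(D+1)$ symbols, with $\Phi(F)\ge\sigma$ everywhere. Reserve a separate set of $\sigma$ symbols for each dimension $j=0,\dots,D$. On the $j$-skeleton, $F$ will use only the sets for dimensions at most $j$.

Suppose $F$ is defined on the $(j-1)$-skeleton. Choose a $j$-cell in each orbit, and let $H$ be its stabilizer. Then $H$ is a $p$-group for some prime $p$, so its orbits on $[K]$ have sizes that are powers of $p$. The base-$p$ digit sum is the least number of powers of $p$ that add up to $K$. Hence $H$ has at least $\sigma$ orbits.

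Choose an $H$-invariant surjection $g$ from $[K]$ onto the symbols reserved for dimension $j$. Put $R=(\delta_{g(i)})_{i\in[K]}$. This tuple is fixed by $H$ and has $\Phi(R)=\sigma$.

If $j=0$, map the cell to $R$. Otherwise let $\phi$ be its attaching map, and define, for $z\in S^{j-1}$ and $u\in[0,1]$,

$$F(uz)=u\,F(\phi(z))+(1-u)\,R.$$

These values are fixed by $H$, so the definition extends equivariantly to the orbit of the cell. The two summands use disjoint sets of symbols. Hence

$$\Phi(F(uz))=u\,\Phi(F(\phi(z)))+(1-u)\sigma\ge\sigma.$$

This completes the induction. The composite of $\Theta\to E$ with $F$ is a message map, and Lemma 3 gives $V\ge\sigma/K$.

**Part (c).** By F1 and F4 there is an equivariant map $\theta\mapsto(f_{ai}(\theta))_{a\in\{1,2\},\,i\in[K]}$ whose two rows are never both constant. Let $w_a=\max_if_{ai}-\min_if_{ai}$ and $w=w_1+w_2>0$. On the four symbols $(a,\pm)$, define

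$$P_i(a,+)=\frac{f_{ai}-\min_jf_{aj}}{w},\qquad P_i(a,-)=\frac{\max_jf_{aj}-f_{ai}}{w}.$$

Each $P_i$ is a distribution, and $P$ is a message map. Since $\max_iP_i(a,\pm)=w_a/w$, we have $\Phi(P)=2$ at every game. Apply Lemma 3. ∎

### B.6 The controls

**Proposition A(a).** Let $P_i$ be the law of the symbol given $I=i$, and let $j(m)$ maximize $P_j(m)$. As in (1), the reward is at most

$$\Phi(P)/K=\Pr(j(M)=I).$$

If $j$ missed a concept, this would be at most $1-1/K<1-\varepsilon$. So $j$ is a bijection, and $\pi=j^{-1}$ works.

**A binding rate.** T3 assumes that the rate is strictly below the zero-loss rate, whereas $K$ symbols are exactly enough here. The distinction does not matter. Add a bonus $\alpha\in(0,1/K)$ for also naming $X$. The rate then binds whenever more than $K$ objects occur.

Put $h=\frac1K\sum_i\max_x\theta_i(x)$, so that the concept code earns $1+\alpha h$. Consider a protocol that picks the wrong exemplar with probability $\varepsilon$. If $\varepsilon>\alpha$, it earns less than $1$. Otherwise A(a) shows that it names $X$ with probability at most $h+\varepsilon$, so it earns at most $1+\alpha h-(1-\alpha)\varepsilon$. The optimal orbit is therefore unchanged, and our upper bounds on cross-play rise by at most $\alpha$.

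**Proposition A(b).** Call a lineup *rainbow* for a coloring $\chi:[N]\to[K]$ if its members get distinct colors. The learner picks a coloring under which all $n$ observed lineups are rainbow. The true partition shows that one exists.

A union bound shows that, except with probability $K^Ne^{-n\varepsilon}\le\varepsilon$, a fresh lineup is rainbow for the chosen coloring with probability at least $1-\varepsilon$. The sender transmits $\chi(X)$, and the receiver picks a member of that color.

Replacing $Y_I$ by $X$ gives another lineup with the same law as $Y$. If both lineups are rainbow, then $\chi(X)=\chi(Y_I)$ and the receiver is correct. The total error is at most $3\varepsilon$. ∎

**Proposition B.** For a dialogue, let $P_i(\theta)$ be the law of the transcript, averaged over the sender's run, given $I=i$ and with the receiver's symbols replaced by uniform noise. By Lemma 1 this is a message map on $L$ outcomes.

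The probability of a transcript $\tau$ factors into a sender term and a receiver term. The sender's run and object are independent of the receiver's run and exemplars. So the true law given $I=i$ has the form

$$\tilde P_i(\tau)=P_i(\tau)\,w(\tau),$$

where $w\ge0$ does not depend on $i$. Given the transcript, the receiver's run and exemplars remain independent of $I$. The reward is thus at most $\Phi(\tilde P)/K$, and it equals $1/K$ if all the $\tilde P_i$ agree.

The three impossibility proofs produce either equal distributions $P_i$ or repeated column maxima. Multiplying each column by $w(\tau)$ preserves both properties, so the bounds carry over.

For a shared seed, condition on its value and treat the pair (seed, transcript) as the message. Its law given $I$ is a message map on $BL$ outcomes, and the same argument applies. For the converse, use the seed as $\beta$ in the second construction of Z2(b). ∎
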